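# Minimax-Optimal Reward-Free Exploration with One Shared Policy in Linear MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel reward-free exploration, $P$ agents interact for $K$ rounds with a linear Markov decision process (MDP) of dimension $d$, horizon $H$ and finite action set $\mathcal A$. Cisneros-Velarde, Lyu, Koyejo and Kolar proved that one shared greedy policy per round gives suboptimality $\tilde O(\sqrt{d^3H^6/(KP)}+d^2H^3/K)$. In the same protocol, with $\tilde O(dH)$ rounds and a polynomial burn-in, we obtain $\tilde O(\sqrt{dH^{7/2}\log|\mathcal A|/(KP)})$ for any one reward revealed after exploration. Serving all linear rewards simultaneously adds $\tilde O(\sqrt{d^2H^3/(KP)})$. Lower bounds for arbitrary adaptive algorithms show that the first rate is minimax optimal when $d\ge H\log_2|\mathcal A|$, and the second when $d\ge\sqrt H\log|\mathcal A|$, up to logarithmic factors. The number of rounds is also optimal up to logarithmic factors.

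## 1 Introduction

Parallel reinforcement learning (RL) is simplest when a server sends one deterministic policy to every agent and waits for the trajectories. Cisneros-Velarde et al. (2022) analyzed this protocol in the reward-free setting, where the reward is disclosed only after exploration. Their Theorem 4.1 bounds the suboptimality by

$$\tilde O\Big(\sqrt{\frac{d^3H^6}{KP}}+\frac{d^2H^3}{K}\Big).\tag{1.1}$$

The second term does not decrease with $P$, and the first is polynomially larger than their lower bound. A gap remains even for sequential algorithms. The best published bounds we know on the number of trajectories needed for accuracy $\epsilon$ are $\tilde O(d^2H^4/\epsilon^2)$ and $\Omega(d^2H^3/\epsilon^2)$ (Hu et al., 2023).

This leads to our question: *can one shared deterministic policy attain the minimax rate, including its dependence on $d$ and $H$, for arbitrarily many agents?*

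We show that it can when $d$ is large compared with $H$ and $\log|\mathcal A|$. The table gives leading terms up to logarithmic factors.

| | Trajectories $\times\,\epsilon^2$ | Rounds |
|---|---|---|
| Cisneros-Velarde et al. (2022) | $d^3H^6$ | $d^2H^3/\epsilon$ |
| Wagenmaker et al. (2022) | $d^2H^5$ | sequential |
| Hu et al. (2023) | $d^2H^4$ | sequential |
| Theorem 4.1, one reward | $dH^{7/2}\log\lvert\mathcal A\rvert$ | $dH$ |
| Theorem 4.1, all rewards | $d^2H^3+dH^{7/2}\log\lvert\mathcal A\rvert$ | $dH$ |

Section 2 defines the problem. Section 3 gives a polynomial-time algorithm. Section 4 refines it and states the lower bounds. The proofs are in the appendices.

**Contributions.**

- For one reward that is unknown during exploration, which is the form of guarantee in (1.1), the minimax sample complexity is $\tilde\Theta(dH^{7/2}\log|\mathcal A|/\epsilon^2)$ when $d\ge H\log_2|\mathcal A|$.
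- For all linear rewards simultaneously, it is $\tilde\Theta(d^2H^3/\epsilon^2)$ when $d\ge\sqrt H\log|\mathcal A|$. A polynomial-time algorithm attains this rate when $d\ge H\log|\mathcal A|$.
- Both rates are attained by one deterministic policy per round in $\tilde O(dH)$ rounds, without a reachability assumption or an upper limit on $P$.

These statements concern small $\epsilon$. Our upper bounds need a burn-in of $\tilde O(d^{10}H^{18})$ trajectories, which we have not optimized.

### 1.1 Related Works

**Reward-free RL.** Jin et al. (2020a) formulated the problem, and Wang et al. (2020) studied it in the linear MDPs of Jin et al. (2020b). The one-reward version is often called reward-agnostic exploration. In tabular MDPs both versions have horizon dependence $H^3$ (Li et al., 2024; Ridel and Cohen, 2026).

**Deployment-efficient and cooperative RL.** Huang et al. (2022) showed that order $dH$ deterministic deployments are necessary and sufficient for polynomial sample complexity. With mixtures of policies, $H$ deployments suffice. Qiao and Wang (2023) obtain $\tilde O(d^2H^5/\epsilon^2)$ under reachability, and Zhang et al. (2025) remove reachability at a larger polynomial cost. Barnea et al. (2026) study the tabular trade-off between agents and rounds.

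**Borrowed techniques.** We use uncertainty-weighted regression (He et al., 2022), elliptical potentials (Abbasi-Yadkori et al., 2011; in batches, Huang et al., 2022), and total-variance bounds (Azar et al., 2017). First-order error bounds were used for exploration by Wagenmaker et al. (2022). Replacing a factor $d$ by $\log|\mathcal A|$ through independent samples is classical for bandits (Chu et al., 2011). We carry it over to MDPs by a dominating measure, as in coverability (Xie et al., 2023). Grouping steps over which the value function changes little is related to Zhang et al. (2024). Our next-state weights extend variance-weighted regression (Zhou et al., 2021), whose weights do not depend on the observed next state.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$. The map $\Pi_I$ clips to the interval $I$. The letters $C,c$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides logarithms of $d,H,KP,1/\epsilon,1/\delta$, but not of $|\mathcal A|$.

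## 2 Preliminaries

**Linear MDP.** The state space $\mathcal S$ is measurable, $\mathcal A$ is finite, and $d,H,|\mathcal A|\ge2$. Episodes start at $s_0$. We write $z=(x,a)$ for a state-action pair and $y$ for a next state. A known feature map with $\|\phi(z)\|\le1$ and unknown vectors $\mu_h$ of $d$ signed measures give the transitions

$$\mathcal P_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot),\qquad \sum_{j=1}^d|\mu_h^{(j)}|(\mathcal S)^2\le d.$$

This is the usual normalization, and it includes tabular MDPs. It is implied by the condition $\int\|\mu_h\|\le\sqrt d$ of Cisneros-Velarde et al. Our upper bounds therefore cover their class, while our lower bounds refer to the usual class.

Put $\mu_hf=\int f\,d\mu_h$, $\mathbb P_hf=\phi^\top\mu_hf$ and $\mathbb V_hf=\mathbb P_hf^2-(\mathbb P_hf)^2$. Then $\|\mu_hf\|\le\sqrt d\|f\|_\infty$, and

$$\mathcal P_h(\cdot|z)\le\bar\mu_h:=\sum_j|\mu_h^{(j)}|,\qquad\bar\mu_h(\mathcal S)\le d.\tag{2.1}$$

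A *reward* is a sequence $r_h=\phi^\top\theta_h\in[0,1]$ with $\|\theta_h\|\le\sqrt d$. The value functions of a Markov policy $\pi$ and the optimal value functions are $V_h^\pi(\cdot;r)$ and $V_h^*(\cdot;r)$.

**Parallel protocol and performance metric.** In each of $K$ rounds, all $P$ agents independently run one deterministic policy chosen by the server. No rewards are observed. The server then receives $r$ and returns a policy $\hat\pi_r$, with

$$\mathrm{SubOpt}(\hat\pi_r;r)=V_1^*(s_0;r)-V_1^{\hat\pi_r}(s_0;r).$$

For a failure probability $\delta\in(0,1)$, set

$$N=KP,\qquad\iota=\log(dHN/\delta),\qquad\kappa=\min\{d,\log|\mathcal A|\}.$$

## 3 Warm Up: A Polynomial-Time Algorithm

The parameters are

$$J=\lceil200dH\iota\rceil,\quad m=\Big\lfloor\frac N{4J}\Big\rfloor,\quad m_0=\Big\lfloor\frac m{J(H+1)}\Big\rfloor,\quad\lambda=N^{-3},\quad T=2H\sqrt N.$$

**Epochs and samples.** We use $J$ epochs of $\lfloor K/J\rfloor$ rounds each. Epoch $i$ runs one policy $\pi^i$ and yields at least $2m$ trajectories. Of these, $m$ are reserved for planning, and $m_0$ are reserved for each label $(k,l)\in[J]\times\{0,\dots,H\}$.

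The *sample* $D^{k,l}$ consists of the trajectories with label $(k,l)$ from the epochs $i<k$. The server does not look at a sample until it *opens* it. Conditionally on all earlier computations, a newly opened sample therefore consists of independent trajectories of $\pi^1,\dots,\pi^{k-1}$.

For a sample with $n$ trajectories per epoch and a function $F(i,z,y)$, write

$$\hat{\mathbb M}_h[F]=\frac1n\sum_{i<k}\ \sum_{\text{trajectories of epoch }i}F(i,z_h,x_{h+1}).$$

**Weighted regression.** An index $e$ distinguishes families of weights. This section uses only $e=1$, with $\zeta_1(t)=\min\{t^2,t,T\}$. Given the weights $\alpha^i_{h,e}(z)$ of earlier epochs, a sample defines

$$\hat\Sigma_{h,e}=\lambda I+\hat{\mathbb M}_h[\alpha^i_{h,e}\phi\phi^\top],\qquad\hat\mu_{h,e}f=\hat\Sigma_{h,e}^{-1}\hat{\mathbb M}_h[\alpha^i_{h,e}\phi f(y)].$$

The weights of epoch $k$ are computed from $D^{k,0}$, with $0/0=1$:

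$$\nu^k_{h,e}(z)=\|\phi(z)\|_{\hat\Sigma_{h,e}^{-1}},\qquad b^k_{h,e}=\zeta_e(\nu^k_{h,e}),\qquad\alpha^k_{h,e}=b^k_{h,e}/(\nu^k_{h,e})^2.\tag{3.1}$$

> **Algorithm 1 (exploration).** For $k=1,\dots,J$:
>
> 1. Open $D^{k,0}$, compute (3.1), and set $R_h=\min\{b^k_{h,1},\sqrt N\}$.
> 2. Set $U_{H+1}=0$. For $h=H,\dots,1$, open $D^{k,h}$ and use it to compute
> $$\beta_h=\frac{1+\hat{\mathbb M}_h[U_{h+1}(y)]}{16JH},\qquad Q_h=R_h+\Pi_{[0,2(H-h)\sqrt N]}\big[\phi^\top\hat\mu_{h,1}U_{h+1}+\beta_h\nu^k_{h,1}\big].$$
> Set $U_h=\max_aQ_h(\cdot,a)$.
> 3. All agents run the greedy policy $\pi^k$ of $Q$. Record $U^k=U_1(s_0)$.
>
> Let $k^*$ minimize $U^k$. Return the planning sample $D^*$ from the epochs $i<k^*$.

Using $D^*$, define the estimated transition operator

$$\hat{\mathbb P}_hf(z)=\frac{\phi(z)^\top\hat\mu_{h,1}f}{\max\{1/2,\ \phi(z)^\top\hat\mu_{h,1}1\}}$$

when $\nu^{k^*}_{h,1}(z)\le\sqrt N$, and set it to zero otherwise.

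> **Algorithm 2 (planning).** Given $r$, set $\hat v_{H+1}=0$. For $h=H,\dots,1$, set
> $$\hat q_h=r_h/H+\Pi_{[0,1-h/H]}[\hat{\mathbb P}_h\hat v_{h+1}],\qquad\hat v_h=\max_a\hat q_h(\cdot,a).$$
> Return the greedy policy $\hat\pi_r$.

Both upper bounds assume that, for a sufficiently large absolute constant $C_0$,

$$K\ge J,\qquad KP\ge C_0J^{10}H^8.\tag{3.2}$$

**Theorem 3.1 (Performance of the basic algorithm).** *Algorithms 1 and 2 run in time polynomial in $d,H,N,|\mathcal A|$. Under (3.2), with probability at least $1-\delta$, every reward $r$ satisfies*

$$\mathrm{SubOpt}(\hat\pi_r;r)\le C\iota\sqrt{\frac{d^2H^3}{KP}}+C\iota^2\sqrt{\frac{dH^4\kappa}{KP}}.$$

**The cost of serving all rewards.** A reward has $dH$ parameters, so a direct union bound would give $d^2H^4$ in the first term. However, deleting the rewards of $B$ consecutive steps changes a value by at most $B$. To accuracy $B$, the whole sequence of optimal values is therefore described by about $dH/B$ parameters. Chaining over $B$ saves a factor $H$.

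## 4 Optimal Rates with One Shared Policy

### 4.1 Regression with Next-State Weights

To improve the second term, we want the error at $z$ to reflect the variance of the value function at $z$ itself. Ordinary regression also inherits the variance at other pairs with related features. We reduce this effect by solving a differently weighted regression for each next state.

Set

$$\gamma=\min\{\sqrt H,\ (dH/\kappa)^{1/3}\},\qquad\zeta_2(t)=\min\{t^2,\gamma^{-1}\},\qquad\zeta_3(t)=\min\{t^2,\gamma^{-2}\},$$

and compute (3.1) for $e=1,2,3$. Let $\mathcal V$ be an $N^{-2}$-net in supremum norm, containing $0$, of the functions $\Pi_{[0,1]}[\max_a\phi(\cdot,a)^\top w]$ with $\|w\|\le2\sqrt d$. We can take $\log|\mathcal V|\le Cd\iota$.

**Weights.** In epoch $k$, let $E_h^k=\{z:\nu^k_{h,2}(z)^2\le1/\gamma\}$. For $v\in\mathcal V$, use $D^{k,0}$ to compute

$$\hat c=\Pi_{[0,1]}[\phi(z)^\top\hat\mu_{h,2}v],\qquad s^2=\gamma^{-2}+\Pi_{[0,1]}[\phi(z)^\top\hat\mu_{h,2}v^2-\hat c^2],$$

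$$\omega_h^k(z,y;v)=1+\mathbf 1\{z\in E_h^k\}\,(v(y)-\hat c)^2/s\ \in[1,2\gamma].$$

Here $\hat c$ and $s>0$ depend on $(k,h,z,v)$. Each epoch $i$ selects a sequence $\mathbf v^i=(v^i_2,\dots,v^i_{H+1})\in\mathcal V^H$, as described below. Put $\omega^i_{h,2}(z,y)=\omega_h^i(z,y;v^i_{h+1})$ and $\omega^i_{h,1}=\omega^i_{h,3}=1$. A sample then defines

$$\hat\Omega_{h,e}(y')=\lambda I+\hat{\mathbb M}_h[\alpha^i_{h,e}(z)\,\omega^i_{h,e}(z,y')\,\phi\phi^\top]\qquad(y'\text{ held fixed}),$$

$$\hat g_{h,e}(i,z,y)=\alpha^i_{h,e}(z)\,\omega^i_{h,e}(z,y)\,\hat\Omega_{h,e}(y)^{-1}\phi(z).$$

**Exploration.** From $D^{k,0}$, compute

$$u_h^k(z';v)=\mathbf 1\{z'\in E_h^k\}\ \hat{\mathbb M}_h\big[\omega_h^k(z',y;v)\,(\phi(z')^\top\hat g_{h,2})^2\big].$$

Run step 2 of Algorithm 1 simultaneously for all $\mathbf v\in\mathcal V^H$, with

$$R_h^{\mathbf v}=\min\{b^k_{h,1},\sqrt N\}+b^k_{h,2}+b^k_{h,3}+u_h^k(\cdot;v_{h+1}).$$

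The run with the largest $U_1(s_0)$ determines $\mathbf v^k$, $\pi^k$ and $U^k$.

**Planning.** Using the quantities of epoch $k^*$, partition the pairs at step $h$ as follows.

- $\mathcal Z_{h,3}=\{\nu_{h,3}\le1/\gamma\}$ if $\gamma<\sqrt H$, and $\mathcal Z_{h,3}=\emptyset$ otherwise.
- $\mathcal Z_{h,2}=E_h\setminus\mathcal Z_{h,3}$.
- $\mathcal Z_{h,1}$ contains the remaining pairs with $\nu_{h,1}\le\sqrt N$.
- $\mathcal Z_{h,0}$ contains all other pairs.

Run Algorithm 2 with $\hat{\mathbb P}_hf=0$ on $\mathcal Z_{h,0}$ and, using $D^*$,

$$\hat{\mathbb P}_hf(z)=\frac{\phi(z)^\top\hat{\mathbb M}_h[\hat g_{h,e}f(y)]}{\max\{1/2,\ \phi(z)^\top\hat{\mathbb M}_h[\hat g_{h,e}]\}}\qquad(z\in\mathcal Z_{h,e},\ e\ge1).\tag{4.1}$$

The search over $\mathcal V^H$ makes this algorithm computationally inefficient.

**Theorem 4.1 (Performance of the refined algorithm).** *Assume (3.2).*

*(i) For each fixed reward $r$, with probability at least $1-\delta$,*

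$$\mathrm{SubOpt}(\hat\pi_r;r)\le C\iota\sqrt{\frac{dH^3\gamma\kappa}{KP}}\le C\iota\sqrt{\frac{dH^{7/2}\log|\mathcal A|}{KP}}.$$

*(ii) With probability at least $1-\delta$, every reward $r$ satisfies*

$$\mathrm{SubOpt}(\hat\pi_r;r)\le C\iota\sqrt{\frac{d^2H^3}{KP}}+C\iota^2\sqrt{\frac{dH^3\gamma\kappa}{KP}}.$$

### 4.2 Lower Bounds in Reward-Free Exploration

Parts (i) and (ii) below apply to every algorithm that collects at most $N$ trajectories. It may be sequential and may give different policies to different agents.

**Theorem 4.2.** *Let $d$ and $H$ exceed a sufficiently large absolute constant.*

*(i) Suppose $d\ge H\log_2|\mathcal A|$, $0<\epsilon\le H/256$, and*

$$N\le\frac{c\,dH^{7/2}\log|\mathcal A|}{\epsilon^2\log^{3/2}H}.$$

*Then for some linear MDP and some fixed reward, $\mathrm{SubOpt}>\epsilon$ with probability at least $1/7$.*

*(ii) Suppose $H\ge4\log_2d$ and $0<\epsilon\le1/27$. If, in every linear MDP, the algorithm is $\epsilon$-optimal for all rewards simultaneously with probability at least $1/2$, then $N\ge cd^2H^3/\epsilon^2$.*

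*(iii) If the algorithm in (ii) uses one deterministic policy per round, then $K\ge cdH$ for every $P$.*

Part (i) is the new lower bound. Part (ii) is a tabular bound of the kind proved by Jin et al. (2020a) and Ridel and Cohen (2026). Part (iii) is a version of a result of Huang et al. (2022). We include short proofs of these two parts for our exact setting.

**Minimax optimality.** Theorems 4.1(i) and 4.2(i) match up to logarithmic factors. If $d\ge\sqrt H\log|\mathcal A|$, then $\gamma\kappa\le d$, so Theorems 4.1(ii) and 4.2(ii) also match. In these regimes, after the burn-in, neither diverse policies nor additional rounds can improve the worst-case rate by more than logarithmic factors.

**Comparison to Cisneros-Velarde et al. (2022).** Under (3.2), the overhead term in (1.1) disappears, so the speedup continues for all $P$. The linear dependence on $d$ in Theorem 4.1(i) is consistent with their $d^2H^2/\epsilon^2$ lower bound, whose action set is a sphere.

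**Comparison to Hu et al. (2023).** We always have $\gamma\kappa\le dH^{1/3}$. The leading term of Theorem 4.1(ii) therefore improves their sequential sample complexity by at least $H^{2/3}$, up to logarithms, for every finite action set. The improvement is the full factor $H$ when $d\ge\sqrt H\log|\mathcal A|$.

## 5 Conclusion

When the dimension is large compared with the horizon and $\log|\mathcal A|$, one shared deterministic policy attains the minimax rates for one unknown reward and for all rewards, in a nearly minimal number of rounds. We have not determined these rates for smaller $d$. It also remains open to reduce the burn-in and to attain the $H^{7/2}$ rate in polynomial time. Markov games are not treated here.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
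- I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- P. Cisneros-Velarde, B. Lyu, S. Koyejo, M. Kolar. One policy is enough: Parallel exploration with a single policy is near-optimal for reward-free reinforcement learning. arXiv:2205.15891, 2022.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- P. Hu, Y. Chen, L. Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. ICLR, 2023.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020a.
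- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020b.
- T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. Annals of Probability 33(3):1060–1077, 2005.
- G. Li, Y. Yan, Y. Chen, J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. COLT, 2024.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.
- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.
- R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
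- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Z. Zhang, J. D. Lee, Y. Chen, S. S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, L. F. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. NeurIPS, 2025.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

## Appendix A. Technical Lemmas

**Lemma A.1 (Klein and Rio, 2005).** *Let $X_j$ be finitely many independent centered vectors in $\mathbb R^p$. Let $\|x\|_*=\sup_{\ell\in\mathcal L}|\ell(x)|$ for a bounded set $\mathcal L$ of linear functionals. Suppose $\|X_j\|_*\le b$ and $\sup_\ell\sum_j\mathbb E\ell(X_j)^2\le\sigma^2$. Then, with probability at least $1-e^{-t}$, $Z=\|\sum_jX_j\|_*$ satisfies*

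$$Z\le2\mathbb EZ+\sigma\sqrt{2t}+4bt.$$

This follows from their Theorem 1.1, which gives $\Pr(Z\ge\mathbb EZ+x)\le\exp(-x^2/(2\sigma^2+4b\,\mathbb EZ+3bx))$. For a Euclidean norm and $t\ge1$, it implies

$$Z\le C\Big(t\sum_j\mathbb E\|X_j\|^2\Big)^{1/2}+4bt.\tag{A.1}$$

Call $\mathbf v\in\mathcal V^H$ *admissible* if $\mathbb P_hv_{h+1}(x,a)\le v_h(x)+1/H$ for all $h,x,a$, where $v_1:=1$.

**Lemma A.2 (Total variance).** *If $\mathbf v$ is admissible, then $\sum_h\mathbb E_\pi\mathbb V_hv_{h+1}(z_h)\le3$ for every policy $\pi$.*

*Proof.* Put $F_h=1-v_h\in[0,1]$. Admissibility gives $(\mathbb P_hF_{h+1})^2\ge F_h^2-2/H$. Hence $\mathbb V_hv_{h+1}\le\mathbb P_hF_{h+1}^2-F_h^2+2/H$. Take expectations and telescope. ∎

For the rest of Appendices A and B, assume (3.2). Since $J/m_0\le CJ^3H/N$,

$$\sqrt{J/m_0}\le c_0(JH)^{-3},\qquad\sqrt{TJ/m_0}\le c_0(JH)^{-1},\qquad m\ge J^9H^8/c_0,\tag{A.2}$$

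where $c_0$ can be made arbitrarily small by increasing $C_0$.

For epoch $k$, let $\mathbb M_h[F]=\sum_{i<k}\mathbb E_{\pi^i}F(i,z_h,x_{h+1})$. Replace $\hat{\mathbb M}$ by $\mathbb M$ in the definitions of $\hat\Sigma,\hat\Omega,\hat g,u$ to obtain $\Sigma,\Omega,g,\bar u$. The weights $\alpha,\omega$ and the sets $E_h$ remain those computed by the algorithm. Define the centered sum

$$\Xi_h(g,f)=\hat{\mathbb M}_h\Big[g(i,z,y)f(y)-\int g(i,z,y')f(y')\,\mathcal P_h(dy'|z)\Big].$$

We omit indices when they are fixed.

**Lemma A.3 (Concentration for one sample).** *Consider a sample for epoch $k$ with $n\ge m_0$ trajectories per earlier epoch, and put $\rho=\sqrt{J/n}$. Suppose (a) below held for $D^{i,0}$ for all $i<k$. Then*

$$\|g_1\|_{\Sigma_1}\le\sqrt2,\qquad\|g_2\|_{\Sigma_2}\le3\sqrt\gamma,\qquad\|g_3\|_{\Sigma_3}\le\sqrt2/\gamma.\tag{A.3}$$

*Fix at most $e^{CJ}$ bounded functions $f(y)$ before opening the sample. With probability at least $1-e^{-J}$, the following hold for all $h,e,f$.*

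*(a) $\|\Sigma_e^{-1/2}\hat\Sigma_e\Sigma_e^{-1/2}-I\|\le C\rho\sqrt{dT}\le1/2$.*

*(b) Each of $\|\hat\mu_ef-\mu f\|_{\Sigma_e}$, $|\hat{\mathbb M}f-\mathbb Mf|$ and $\gamma^{-1/2}\|\Xi(g_e,f)\|_{\Sigma_e}$ is at most $C(\rho\sqrt{\mathbb M[f^2]}+\rho^2\|f\|_\infty)$.*

*(c) Pointwise, $\|\hat g_e-g_e\|_{\Sigma_e}$ is at most $C\sqrt\gamma J\rho$ for $e=2$, and at most $C\rho\sqrt{dT}$ for $e\ne2$.*

*(d) If the sample is $D^{k,0}$, then for all $v\in\mathcal V$, $z\in E_h$ and $y$,*

$$|u-\bar u|\le\frac1{4H},\quad\mathbb P_h\omega^2\le4,\quad s^2\le\mathbb V_hv+\frac2{\gamma^2},\quad(v(y)-\mathbb P_hv(z))^2\le2s\,\omega(z,y;v).$$

*Proof.* Write $\psi=\Sigma_e^{-1/2}\phi$. The matrices $\Sigma^i_e$ increase with $i$, so the hypothesis gives $\|\psi\|^2\le2(\nu_e^i)^2$. Consequently,

$$\alpha_e^i\|\psi\|^2\le2b_e^i,\qquad\|\alpha_e^i\psi\|^2\le2\min\{b_e^i,1\}.$$

Since $\Omega_e(y)\succeq\Sigma_e$, we have $\|g_e\|_{\Sigma_e}\le\|\alpha\omega\psi\|$, which proves (A.3). We now apply (A.1) repeatedly with $t=CJ$, using the Frobenius norm for matrices, and take a union bound.

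(a) The summands $\alpha\psi\psi^\top$ have norm at most $2T$, and $\mathbb M[\alpha\|\psi\|^2]\le d$. The deviation is thus at most $C(\rho\sqrt{dT}+\rho^2T)$. Now use (A.2).

(b) The last two bounds follow directly from (A.1) and (A.3). For the first,

$$\hat\mu f-\mu f=\hat\Sigma^{-1}\big(\hat{\mathbb M}[\alpha\phi(f-\mathbb Pf)]-\lambda\mu f\big).$$

Apply (a) and (A.1) with $\|\alpha\psi\|\le\sqrt2$. The ridge term contributes at most $2\sqrt{\lambda d}\|f\|_\infty\le2\rho^2\|f\|_\infty$.

(c) Expand $\omega_2^i(z,y)=\sum_{p=0}^2w_p^i(z)v^i(y)^p$, where $|w_p^i|\le2\gamma$. Each matrix $\alpha_2^iw_p^i\psi\psi^\top$ has norm at most $4$, so its average over epoch $i$ deviates from its mean by at most $C\rho$. Summing over $i$ and $p$ gives

$$\sup_y\|\Sigma_2^{-1/2}(\hat\Omega_2(y)-\Omega_2(y))\Sigma_2^{-1/2}\|\le CJ\rho.$$

Both $\hat\Omega_2(y)$ and $\Omega_2(y)$ dominate $\Sigma_2/2$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ and $\|\alpha\omega\psi\|\le3\sqrt\gamma$ prove the claim. For $e\ne2$, use the same identity with (a).

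(d) For $p\le2$, compare $\hat{\mathbb M}[v^p\hat g_2\hat g_2^\top]$ with $\mathbb M[v^pg_2g_2^\top]$ after multiplying on both sides by $\Sigma_2^{1/2}$. Replacing $\hat g_2$ by $g_2$ costs at most $C\gamma J^2\rho$, and the remaining sampling error is at most $C\gamma\sqrt J\rho$. On $E_h$ we have $\|\psi\|^2\le2/\gamma$, and the coefficients of $\omega$ are at most $2\gamma$. Hence $|u-\bar u|\le C\gamma J^2\rho\le1/(4H)$.

Next include all $v$ and $v^2$ among the functions in (b). On $E_h$, both moments are estimated to within $C\sqrt J\rho\le1/(4\gamma^2)$. It follows that

$$\mathbb P_h(v-\hat c)^2\le s^2\le\mathbb V_hv+2\gamma^{-2}.$$

Therefore $\mathbb P_h\omega^2\le2+2\mathbb P_h(v-\hat c)^4/s^2\le4$. The last claim follows from $(\hat c-\mathbb P_hv)^2\le s$ and $s\omega=s+(v-\hat c)^2$. ∎

## Appendix B. Proofs of Theorems 3.1 and 4.1

We analyze the refined algorithm and specialize to the basic one at the end.

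### B.1 Exploration

Apply Lemma A.3 to the exploration samples in the order in which they are opened. For $D^{k,h}$, use the $|\mathcal V|^H$ functions $U_{h+1}$, which are determined by samples opened earlier. All conclusions hold with probability at least $1-J(H+1)e^{-J}\ge1-\delta/4$. We work on this event.

**Lemma B.1 (A well-covered epoch).** *Some $k\in[J]$ satisfies*

$$X_k:=\sum_h\mathbb E_{\pi^k}\big[b^k_{h,1}+b^k_{h,2}+b^k_{h,3}+u_h^k(\cdot;v^k_{h+1})\big]\le1.$$

*Proof.* For each $h$ and $e$,

$$\log\frac{\det\Sigma_{h,e}^{J+1}}{\det\Sigma_{h,e}^1}\le d\log(1+J/\lambda)\le5d\iota.$$

Put $Y_k=\sum_{h,e}\operatorname{tr}[(\Sigma^k_{h,e})^{-1}(\Sigma^{k+1}_{h,e}-\Sigma^k_{h,e})]$. By Lemma A.3(a), the $b$-terms of $X_k$ total at most $2Y_k$. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, we have $\sum_k\log(1+Y_k)\le15dH\iota$. Thus $\sum_k\min\{Y_k,1\}\le23dH\iota$.

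For the $u$-terms, fix $h$ and $e=2$, and let

$$A^k(y)=\mathbb E_{\pi^k}[\mathbf 1\{z\in E^k\}\,\omega^k(z,y)\,\phi\phi^\top]\qquad(y\text{ held fixed}).$$

On $E^k$ we have $\alpha^k=1$, so $A^k(y)\preceq\Omega^{k+1}(y)-\Omega^k(y)$. Also $\operatorname{tr}(\Omega^k(y)^{-1}A^k(y))\le2\gamma\cdot2/\gamma=4$. For every $y$, these two facts give

$$(\Omega^k)^{-1}A^k(\Omega^k)^{-1}\preceq5\big[(\Omega^k)^{-1}-(\Omega^k+A^k)^{-1}\big]\preceq5\big[(\Omega^k)^{-1}-(\Omega^{k+1})^{-1}\big].$$

By Fubini's theorem,

$$\mathbb E_{\pi^k}\bar u^k=\sum_{i<k}\mathbb E_{(z,y)\sim\pi^i}\big[(\alpha^i\omega^i)^2\,\phi^\top\Omega^k(y)^{-1}A^k(y)\Omega^k(y)^{-1}\phi\big].$$

Sum over $k$ and telescope for each fixed $(i,z,y)$. Using $\Omega^{i+1}(y)\succeq\Sigma^{i+1}$, $\mathbb P_h(\omega^i)^2\le4$ and $\alpha^i\le1$, we obtain

$$\sum_k\mathbb E_{\pi^k}\bar u^k\le20\sum_i\operatorname{tr}\big[(\Sigma^{i+1})^{-1}(\Sigma^{i+1}-\Sigma^i)\big]\le20\log\frac{\det\Sigma^{J+1}}{\det\Sigma^1}\le100d\iota.$$

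Since $J\ge200dH\iota$, some $k$ has $2\min\{Y_k,1\}+\sum_h\mathbb E_{\pi^k}\bar u_h^k\le0.73$. For this $k$ we have $Y_k<1$, and Lemma A.3(d) gives $X_k\le0.73+0.25$. ∎

**Lemma B.2 (Coverage).** *In epoch $k^*$, $\sum_h\mathbb E_\pi R_h^{\mathbf v}\le5$ for all $\pi$ and all $\mathbf v\in\mathcal V^H$.*

*Proof.* Cauchy–Schwarz and $\hat\Omega_2\succeq\hat\Sigma_2$ give $u\le(2\gamma)^3\gamma^{-1}d\le8dH$. Hence $R_h\le2\sqrt N$ and $0\le U_{h+1}\le2(H-h)\sqrt N\le T$.

Apply Lemma A.3(b) with $U_{h+1}^2\le TU_{h+1}$ and (A.2). It shows that $1+\hat{\mathbb M}U_{h+1}$ is within a factor $2$ of $1+\mathbb MU_{h+1}$, and that $|\phi^\top(\hat\mu_{h,1}-\mu_h)U_{h+1}|\le\beta_h\nu_{h,1}$. Therefore, in every run,

$$0\le Q_h-R_h-\mathbb P_hU_{h+1}\le\min\{2\beta_h\nu_{h,1},T\}\le b_{h,1}+2\beta_h(1+b_{h,1}).\tag{B.1}$$

The last inequality holds because either $b_{h,1}=T$ or $\nu_{h,1}\le1+b_{h,1}$.

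The left inequality in (B.1) implies that, for every $\pi$, both $\sum_h\mathbb E_\pi R_h$ and $\mathbb E_\pi U_{h+1}(x_{h+1})$ are at most $U_1(s_0)$. In particular, $\beta_h\le(1+JU_1(s_0))/(8JH)$.

Take the epoch $k$ of Lemma B.1 and sum the right inequality along $\pi^k$:

$$U^k\le2X_k+2(H+X_k)\max_h\beta_h\le2+\frac{1+JU^k}{2J}.$$

Thus $U^{k^*}\le U^k\le5$. Since $U^{k^*}$ is the maximum over all $\mathbf v$, the lemma follows. ∎

From now on all quantities refer to epoch $k^*$. Put $\nu_h=\nu_{h,e}$ on $\mathcal Z_{h,e}$ for $e\ge1$, and $\nu_h=0$ on $\mathcal Z_{h,0}$. By construction, $\nu_h\le\sqrt{R_h}+R_h$ everywhere, and:

- $R_h\ge\sqrt N$ on $\mathcal Z_{h,0}$;
- $R_h\ge1/\gamma$ on $\mathcal Z_{h,1}$;
- $R_h\ge1/\gamma^2$ on $\mathcal Z_{h,2}$, unless $\gamma^2=H$;
- $R_h\ge\nu_h^2$ on $\mathcal Z_{h,3}$.

Lemma B.2 and Cauchy–Schwarz therefore give, for every $\pi$ and $\mathbf v$,

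$$\begin{gathered}
\sum_h\Pr\nolimits_\pi(\mathcal Z_{h,0})\le\frac5{\sqrt N},\qquad\sum_h\mathbb E_\pi[\nu_h;\mathcal Z_{h,1}]\le10\sqrt\gamma,\\
\sum_h\Pr\nolimits_\pi(\mathcal Z_{h,2})\le5\gamma^2,\qquad\sum_h\mathbb E_\pi[\nu_h^2;\mathcal Z_{h,3}]\le5,
\end{gathered}\tag{B.2}$$

$$\sum_h(\mathbb E_\pi\nu_h)^2\le60,\qquad\sum_h\mathbb E_\pi\nu_h\le8\sqrt H,\qquad\sum_h\mathbb E_\pi\bar u_h(\cdot;v_{h+1})\le6.\tag{B.3}$$

### B.2 The leading error

Condition on the opened exploration samples, so that only $D^*$ is random. For $\mathbf f=(f_2,\dots,f_{H+1})$, define

$$\xi_h(z;\mathbf f)=\phi(z)^\top\Xi_h\big(g_{h,e},\ f_{h+1}-\mathbb P_hf_{h+1}(z)\big)\qquad(z\in\mathcal Z_{h,e},\ e\ge1),$$

and $\xi_h=0$ on $\mathcal Z_{h,0}$. Inside $\Xi_h$, the number $\mathbb P_hf_{h+1}(z)$ is a constant. Let

$$\Psi(\mathbf f)=\sup_\pi\sum_h\mathbb E_\pi|\xi_h(z_h;\mathbf f)|.$$

This is a random seminorm in $\mathbf f$. For $e\ne2$, the function $g_e$ does not depend on $y$, and

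$$\Xi(g_e,1)=0,\qquad\mathbb M[(\phi(z')^\top g_e)^2]\le\|\phi(z')\|_{\Sigma_e^{-1}}^2\le2\nu_e(z')^2.\tag{B.4}$$

**Lemma B.3 (Mean).** *If $\mathbf v$ is admissible, then $\mathbb E\Psi(\mathbf v)\le C\sqrt{\gamma\kappa\iota/m}$.*

*Proof.* **Region 3.** By (B.2) and Cauchy–Schwarz, its contribution is at most $(10\sum_h\|\Xi_h(g_3,v_{h+1})\|_{\Sigma_{h,3}}^2)^{1/2}$. By (A.3) and Lemma A.2, the sum has expectation at most

$$\frac2{\gamma^2m}\sum_h\mathbb M_h[\mathbb V_hv_{h+1}]\le\frac{6J}{\gamma^2m}.$$

This region is nonempty only if $\gamma^3=dH/\kappa$. In that case $J/\gamma^2\le C\gamma\kappa\iota$.

**Regions 1 and 2.** Put $\sigma_h^2=2\nu_h^2$ on $\mathcal Z_{h,1}$ and $\sigma_h^2=2s\bar u_h$ on $\mathcal Z_{h,2}$, with $s$ and $\bar u_h$ evaluated at $v_{h+1}$. By (B.4) and Lemma A.3(d), $\xi_h(z)$ has variance at most $\sigma_h(z)^2/m$. Its independent summands are bounded by $C\sqrt\gamma\,\nu_h(z)/m$.

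We claim that for each fixed $(h,x)$, with probability at least $1-N^{-3}$, all pairs $z=(x,a)$ in these two regions satisfy

$$|\xi_h(z)|\le C\sqrt{(\kappa+\iota)/m}\,\big(\sigma_h(z)+\nu_h(z)/H\big).\tag{B.5}$$

If $\kappa=\log|\mathcal A|$, this follows from (A.1), (A.2) and a union bound over actions.

If $\kappa=d$, fix $e$ and put

$$Y=\big(\Xi(g_e,v_{h+1}),\ \Xi(g_e,1)\big)\in\mathbb R^{2d},\qquad S=m\operatorname{Cov}(Y)+H^{-2}\operatorname{diag}(\Sigma_e^{-1},\Sigma_e^{-1}).$$

Apply Lemma A.1 to the norm $\|\cdot\|_{S^{-1}}$. The mean is at most $\sqrt{2d/m}$, the variance parameter is at most $1/m$, and $b\le CH\sqrt\gamma/m$. Hence $\|Y\|_{S^{-1}}\le C\sqrt{(d+\iota)/m}$ with the required probability. Now $\xi_h(z)$ is the inner product of $Y$ with $(\phi,-\mathbb P_hv_{h+1}(z)\phi)$, whose squared $S$-norm is at most $\sigma_h^2+4\nu_h^2/H^2$. This proves (B.5).

Let $W_h(x)\ge0$ be the largest violation of (B.5) at $x$. Since $|\xi_h|\le N$ always, $\mathbb EW_h(x)\le N^{-2}$. By (2.1), with $\bar\mu_0$ the point mass at $s_0$,

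$$\mathbb E\sup_\pi\sum_h\mathbb E_\pi W_h(x_h)\le\sum_h\int\mathbb EW_h\,d\bar\mu_{h-1}\le dH/N^2.$$

It remains to sum the right side of (B.5) along an arbitrary policy. Lemmas A.2 and A.3(d), together with (B.2), give

$$\sum_h\mathbb E_\pi[s;\mathcal Z_{h,2}]\le\sqrt{5\gamma^2\cdot3}+5\sqrt2\,\gamma\le C\gamma.$$

Cauchy–Schwarz and (B.3) then give $\sum_h\mathbb E_\pi[\sigma_h;\mathcal Z_{h,2}]\le C\sqrt\gamma$. The same bound holds on $\mathcal Z_{h,1}$ by (B.2). The terms $\nu_h/H$ total at most $8$ by (B.3). ∎

**Lemma B.4 (Deviation).** *Fix $\mathbf f$ with $\max_h\|f_h\|_\infty\le\Delta$, and let $1\le t\le CJ$. With probability at least $1-e^{-t}$,*

$$\Psi(\mathbf f)\le2\mathbb E\Psi(\mathbf f)+C\Delta\sqrt{t/m}.$$

*Proof.* The vector $(\Xi_h(g_e,f_{h+1}),\Xi_h(g_e,1))_{h,e}$ is a sum of independent centered vectors, one per trajectory. The quantity $\Psi(\mathbf f)$ is the supremum of the linear functionals $\sum_h\mathbb E_\pi[\chi_h\xi_h]$ of this vector, over policies $\pi$ and sign functions $\chi_h(z)$.

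Within a trajectory, the contributions of different steps are martingale differences, so their variances add. By Minkowski's inequality, each functional has variance at most

$$\frac{4\Delta^2}m\sum_h\Big(\sum_{e=1}^3\mathbb E_{z'\sim\pi}\Big[\mathbb M_h[(\phi(z')^\top g_e)^2]^{1/2};\ \mathcal Z_{h,e}\Big]\Big)^2.$$

The inner square root is at most $\sqrt2\nu_h$ for $e\ne2$, by (B.4). For $e=2$ it is at most $\sqrt{\bar u_h(z';0)}$, because $\omega\ge1$. By (B.3), the variance is therefore at most $C\Delta^2/m$.

By (A.3) and (B.3), one trajectory contributes at most $C\Delta\sqrt{\gamma H}/m$ to any functional. Apply Lemma A.1 and (A.2). ∎

For a reward $r$, put $v_h^*=V_h^*(\cdot;r)/H$. Fix a rule for rounding a function to a nearest element of $\mathcal V$, and let $\mathbf v^r$ be the rounding of $(v_h^*)_{h\ge2}$. The rounding error is at most $N^{-2}$, because $v_h^*=\max_a\phi^\top(\theta_h/H+\mu_hv_{h+1}^*)$. Rewards are nonnegative, so $\mathbf v^r$ is admissible.

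**Lemma B.5 (All rewards).** *With probability at least $1-\delta/4$,*

$$\sup_r\Psi(\mathbf v^r)\le C\sqrt{d\iota/m}+C\iota\sqrt{\gamma\kappa\iota/m}.$$

*Proof.* Let $L=\lceil\log_2H\rceil$. For $0\le l\le L$, call $h\in\{2,\dots,H+1\}$ an *anchor* of level $l$ if $2^{L-l}$ divides $H+1-h$. There are at most $2^l$ such anchors, and they include those of level $l-1$.

Define $\mathbf v^{(l)}$ backwards in $h$. At an anchor, set $v_h^{(l)}=v_h^r$. Elsewhere, let $v_h^{(l)}$ be the rounding of $\max_a\mathbb P_hv_{h+1}^{(l)}(\cdot,a)$. Each omitted reward lies in $[0,1/H]$, so

$$v_h^*-2^{L-l}/H-H/N^2\le v_h^{(l)}\le v_h^*+H/N^2.\tag{B.6}$$

The sequence $\mathbf v^{(l)}$ is admissible. Away from anchors this holds by definition. At an anchor it follows from (B.6) and $\mathbb P_hv_{h+1}^*\le v_h^*$. Moreover,

$$\mathbf v^{(0)}=0,\qquad\mathbf v^{(L)}=\mathbf v^r,\qquad\|\mathbf v^{(l)}-\mathbf v^{(l-1)}\|_\infty\le5\cdot2^{-l}.$$

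The pair $(\mathbf v^{(l)},\mathbf v^{(l-1)})$ is determined by the functions at the level-$l$ anchors. As $r$ varies, it ranges over at most $|\mathcal V|^{2^l}$ possibilities, which do not depend on $D^*$. Apply Lemma B.4 to each difference with $t=C2^ld\iota$, and bound its mean by Lemma B.3 and the triangle inequality. A union bound gives, for all $r$,

$$\Psi(\mathbf v^r)\le C\sum_{l=1}^L\Big(\sqrt{\gamma\kappa\iota/m}+2^{-l}\sqrt{2^ld\iota/m}\Big).$$

The second terms form a geometric series, and $L\le C\iota$. ∎

### B.3 Planning

**Lemma B.6 (Reduction to the leading error).** *With probability at least $1-\delta/2$, every reward satisfies*

$$\mathrm{SubOpt}(\hat\pi_r;r)\le8H\Psi(\mathbf v^r)+CH/\sqrt m.$$

*Proof.* **Uniform bounds.** Given the regions, $\hat v_h$ is determined by $\theta_h$ and the six vectors $\hat{\mathbb M}_h[\hat g_e\hat v_{h+1}]$ and $\hat{\mathbb M}_h[\hat g_e]$. These vectors have norm at most $N^4$, and the dependence on them is $CN^4$-Lipschitz. Let $\mathcal F$ contain all functions of this form, together with $\mathcal V$ and the constant $1$. This class does not depend on $D^*$ and has an $N^{-2}$-net of logarithmic size at most $Cd\iota$.

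Apply Lemma A.3 to $D^*$ and the differences of net elements. The rounding error is absorbed by the term $1/m$ below. For all $f,f'\in\mathcal F$,

$$\|\Xi(g_e,f-f')\|_{\Sigma_e}\le C\sqrt\gamma\Big(\sqrt{J\,\mathbb M[(f-f')^2]/m}+J/m\Big).\tag{B.7}$$

Since $m\ge JHm_0$, Lemma A.3(c) and (A.2) also give $\|\hat g_e-g_e\|_{\Sigma_e}\le1/(JH)$.

Now condition on the step-$h$ pairs of $D^*$. This fixes the function $\hat g_{h,e}$, and the next states remain independent with laws $\mathcal P_h(\cdot|z)$. By (A.1) and the net, except with total probability $\delta/4$,

$$\sup_{f\in\mathcal F}\|\Xi(\hat g_e-g_e,f)\|_{\Sigma_e}\le\frac C{H\sqrt m}\qquad\text{for all }h,e.\tag{B.8}$$

**One backup.** Linearity of the transitions and the definition of $\hat\Omega$ give

$$\hat{\mathbb M}[\hat gf]-\Xi(\hat g,f)=\int f(y)\,\hat\Omega(y)^{-1}\big(\hat\Omega(y)-\lambda I\big)\,\mu_h(dy).$$

Thus, for $|f|\le1$ and $z\in\mathcal Z_{h,e}$ with $e\ge1$,

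$$\big|\phi^\top\hat{\mathbb M}[\hat gf]-\mathbb P_hf-\phi^\top\Xi(\hat g,f)\big|\le\lambda d\sup_y\|\hat\Omega(y)^{-1}\phi\|\le2d\sqrt\lambda\,\nu_h\le\nu_h/N.\tag{B.9}$$

Take $f=1$. For $e\ne2$ we have $\Xi(\hat g,1)=0$ and $\nu_h\le\sqrt N$. For $e=2$ we have $\nu_h\le1$, and (B.7) and (B.8) apply. In both cases $\phi^\top\hat{\mathbb M}[\hat g]\ge1/2$, so the maximum in (4.1) is inactive.

Next take $f=\hat v_{h+1}-\mathbb P_h\hat v_{h+1}(z)$ in (B.9), and put $f'=\hat v_{h+1}-v^r_{h+1}$. With (B.8), this yields

$$|(\hat{\mathbb P}_h-\mathbb P_h)\hat v_{h+1}(z)|\le2|\xi_h(z;\mathbf v^r)|+C\nu_h\Big(\frac1{H\sqrt m}+\|\Xi(g_e,f')\|_{\Sigma_e}+|\mathbb P_hf'(z)|\,\|\Xi(g_e,1)\|_{\Sigma_e}\Big).\tag{B.10}$$

**Summation.** Let $B=\sup_\pi\sum_h\mathbb E_\pi|\hat q_h-r_h/H-\mathbb P_h\hat v_{h+1}|$ and $B'=B+N^{-2}$. By backward induction, $|\hat v_h-v_h^*|(x)$ is at most the largest expected sum of these absolute errors starting from $(h,x)$. Hence $\mathbb E_\pi|f'(x_{h+1})|\le B'$ for every $\pi$, and $\mathbb M[f'^2]\le JB'$.

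Clipping in Algorithm 2 cannot increase an error, and it bounds the error on $\mathcal Z_{h,0}$ by $1$. The last term of (B.10) occurs only for $e=2$, where $\nu_h\le1$. Summing (B.10) with (B.2), (B.3) and (B.7) gives

$$B\le2\Psi(\mathbf v^r)+\frac C{\sqrt m}+CJ\sqrt{\gamma H}\Big(\sqrt{\frac{B'}m}+\frac1m\Big)+\frac{CJH\sqrt\gamma}{\sqrt m}B'.$$

By the AM–GM inequality and (A.2), the right side is at most $2\Psi(\mathbf v^r)+B/2+C/\sqrt m$. Therefore $B\le4\Psi(\mathbf v^r)+C/\sqrt m$.

Both $V_1^*(s_0)/H$ and $V_1^{\hat\pi_r}(s_0)/H$ are within $B$ of $\hat v_1(s_0)$, so $\mathrm{SubOpt}\le2HB$. ∎

*Proof of Theorem 4.1.* We have $1/m\le CdH\iota/N$. For (i), Lemmas B.3 and B.4 with $\Delta=1$ and $t=\iota$ give $\Psi(\mathbf v^r)\le C\sqrt{\gamma\kappa\iota/m}$, except with probability $\delta/4$. Substitute this into Lemma B.6. For (ii), substitute Lemma B.5 instead. In each case the failure probabilities total at most $\delta$. ∎

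*Proof of Theorem 3.1.* The basic algorithm is obtained by deleting families $2$ and $3$, so that $u=0$ and $\mathcal Z_{h,2}=\mathcal Z_{h,3}=\emptyset$. The only estimate that no longer applies is the bound $10\sqrt\gamma$ in (B.2). Replace it by $8\sqrt H$ from (B.3). Lemmas B.3 and B.5 then hold with $H$ in place of $\gamma$, and Lemma B.6 gives the stated bound.

There is no search over $\mathcal V^H$. All functions need to be evaluated only at visited states, using polynomially many matrix operations and maximizations over $\mathcal A$. ∎

## Appendix C. Proof of Theorem 4.2

A *selector* is a deterministic binary tree through which the agent picks one of $2^p$ items in $p$ steps. Unused feature coordinates are set to zero.

### C.1 One reward

**Construction.** Let $n=\lfloor H/(2\log_2H)\rfloor$, and let $q\ge2$ be the largest power of two with $25q^2\le n$. Put

$$D=\lfloor\log_2|\mathcal A|\rfloor,\qquad Y=\Big\lfloor\frac d{4q^2D}\Big\rfloor\ge\frac d{8q^2D},\qquad\Delta=\frac{32\epsilon}{Hn}\le\frac1{8n}.$$

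Identify actions with vectors $a\in\{\pm1\}^D$, allowing duplicates. Binary decisions use the first coordinate.

The plane $\mathbb F_q^2$ has $q^2$ nonvertical lines. Each contains $q$ points, each point lies on $q$ of them, and two distinct lines share at most one point. For lines $i,j$, set $p_{ij}=1/n$ if $i=j$, and $p_{ij}=q/(4n)$ otherwise.

An episode begins with $n$ windows of $2\log_2q+2$ steps each, which together take at most $H/2$ steps. Window $w$ proceeds as follows.

1. Starting at the root of a selector, the agent picks a line $j$. It arrives at a *test state* $(j,v,y)$, with $v\in j$ and $y\in[Y]$ drawn uniformly.
2. Under action $a$, for each line $i\ni v$, it moves to the *ticket* $\mathsf t_i$ with probability $p_{ij}+\Delta\langle\sigma_{w,v,y,i},a\rangle/D$. Otherwise it moves to a blank state $\mathsf t_0$. The vectors $\sigma_{w,v,y,i}\in\{\pm1\}^D$ are unknown.
3. At $\mathsf t_i$, it chooses between an absorbing goal $\mathsf g_i$ and returning to the root. From $\mathsf t_0$, it returns to the root.

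After the last window the root is absorbing. At steps where test states are unreachable, their transitions use $\sigma=0$. The reward $r^i$ equals $1$ at $\mathsf g_i$ during the last $\lceil H/2\rceil$ steps, and is zero otherwise.

**Linearity.** There are $3q^2$ states other than test states. Give each of their two decisions its own coordinate. At a test state use

$$\phi=\big(e_v,\ e_j,\ e_{v,y}\otimes a/\sqrt D\big)/\sqrt3.$$

The measures attached to these coordinates are $\sqrt3$ times the following.

- For $e_v$: the law with mass $q/(4n)$ on each $\mathsf t_i$ with $i\ni v$, and the rest on $\mathsf t_0$.
- For $e_j$: $(1/n-q/(4n))(\delta_{\mathsf t_j}-\delta_{\mathsf t_0})$.
- For $(v,y,l)$: $\Delta D^{-1/2}\sum_{i\ni v}\sigma_{w,v,y,i,l}(\delta_{\mathsf t_i}-\delta_{\mathsf t_0})$.

Both the number of coordinates and the sum of squared total variations are at most $10q^2+d/4\le d$. The rewards $r^i$ are linear, with $\|\theta_h\|\le\sqrt2$.

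**Suboptimality.** Fix $i$ and a policy. Let $e_w$ be the probability that its action at $(i,v,y)$ in window $w$ disagrees with $\sigma_{w,v,y,i}$ in coordinate $l$, averaged over $v\in i$, $y$ and $l$. Let $s_w$ be its probability of reaching $\mathsf t_i$ in window $w$, starting from the root. Put $s^*=1/n+\Delta$.

Choosing line $i$ gives probability $s^*-2\Delta e_w$. Any other line meets $i$ at most once, and so gives at most $q^{-1}(q/(4n)+\Delta)\le s^*-2\Delta$. Hence $s^*-s_w\ge2\Delta e_w$.

The policy reaches $\mathsf g_i$ with probability at most $1-\prod_w(1-s_w)$, while the optimum is $1-(1-s^*)^n$. Since $(1-s^*)^{n-1}\ge1/4$,

$$\mathrm{SubOpt}\ge\frac H2(1-s^*)^{n-1}\sum_w(s^*-s_w)\ge8\epsilon\,\bar e,\qquad\bar e=\frac1n\sum_we_w.\tag{C.1}$$

**Information.** We use Assouad's method. Flip one sign $\sigma_{w,v,y,i,l}$. At a visit to $(j,v,y)$ in window $w$, this changes the probabilities of $\mathsf t_i$ and $\mathsf t_0$ by $2\Delta/D$. These probabilities are at least $3p_{ij}/4$ and $1/2$, respectively. Bounding the Kullback–Leibler (KL) divergence by the $\chi^2$ divergence, the visit contributes at most $8\Delta^2/(D^2p_{ij})$.

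For $v\in j$ we have $\sum_{i\ni v}1/p_{ij}\le5n$. Exploration makes at most $Nn$ test visits, and there are $nq^3Y$ tuples $(w,v,y,i)$. By the chain rule, the KL divergence between the laws of the data, averaged over all single flips, is at most

$$\frac{40Nn\Delta^2}{q^3YD^2}\le\frac{CN\epsilon^2}{dD\,qnH^2}\le\frac12.$$

The last inequality uses $q\ge\sqrt n/10$ and the assumed bound on $N$.

Draw $\sigma$ and $i$ uniformly and independently, and reveal $r^i$ after exploration. Pinsker's and Jensen's inequalities give $\mathbb E\bar e\ge\frac12(1-\sqrt{1/4})=1/4$. Since $\bar e\le1$, we have $\Pr(\bar e>1/8)\ge1/7$. The same bound holds for some fixed $(\sigma,i)$, and (C.1) proves (i). ∎

### C.2 All rewards and the number of rounds

Let $S$ be the largest power of two with $10S\le d$. Put $n=\lfloor H/4\rfloor$, $H'=\lfloor H/2\rfloor$ and $\Delta=24\epsilon/H'$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^S$ with $|\mathcal C|\ge e^{S/8}$ and pairwise inner products at most $S/2$.

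The agent may wait at $s_0$, enter a selector at any time $t\in[n]$, and pick a leaf $j\in[S]$. If it never enters, it moves to an absorbing state $\mathsf g_0$. At a leaf, one decision leads to $\mathsf g_0$. The other performs *experiment* $(t,j)$: it leads to the absorbing state $\mathsf g_{l,\pm}$, for $l\in[S]$, with probability $(1\pm\Delta\sigma_{t,j,l})/(2S)$. The vectors $\sigma_{t,j}\in\mathcal C$ are unknown.

This MDP has $4S+1$ states and two distinct decisions, so it is linear in dimension $d$. Every route is absorbed by the start of the last $H'$ steps.

For $(t,j)$ and $\tau\in\mathcal C$, define a reward as follows. It pays $1$ at leaf $j$ at the step corresponding to entry time $t$. In each of the last $H'$ steps, it pays $(1\pm\tau_l)/2$ at $\mathsf g_{l,\pm}$ and $1/2+3\Delta/8$ at $\mathsf g_0$.

At that leaf, the experiment is better than the other decision by $3\epsilon$ if $\tau=\sigma_{t,j}$. Otherwise it is worse by at least $3\epsilon$. Every route that misses the leaf payment loses at least $1-H'\Delta\ge3\epsilon$. An $\epsilon$-optimal policy therefore performs experiment $(t,j)$ with probability at least $2/3$ if $\tau=\sigma_{t,j}$, and at most $1/3$ otherwise. This probability depends only on known transitions. Hence success for all rewards identifies every $\sigma_{t,j}$.

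Draw the $\sigma_{t,j}$ independently and uniformly from $\mathcal C$. Each trajectory performs at most one experiment, whose law has KL divergence at most $\Delta^2$ from the uniform law. The mutual information between $\sigma$ and the data is thus at most $N\Delta^2$. Fano's inequality gives

$$N\Delta^2+\log2\ge\tfrac12nS\log|\mathcal C|\ge nS^2/16,$$

which proves (ii).

Under one deterministic policy, all agents in a round follow the same route. If $K<nS$, some experiment is never performed, and its vector can be identified with probability at most $1/|\mathcal C|<1/2$. This proves (iii). ∎
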